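\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\FDP{\operatorname{FDP}}
\def\FDR{\operatorname{FDR}}
\def\mFDR{\operatorname{mFDR}}
\def\Reg{\operatorname{Reg}}
\title{\bf Online FDR Control with Feedback under Positive Dependence: Exact Level and Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online multiple testing in which true states are disclosed after the decisions. \citet{lu} proved that generalized alpha-investing with feedback (GAIF) controls the marginal false discovery rate (mFDR) for conditionally super-uniform null $p$-values, and the false discovery rate (FDR) for independent $p$-values and monotone test levels. With a different budget we obtain both guarantees, in finite samples and at the same level, under weaker hypotheses. The mFDR is controlled under arbitrary dependence. The FDR is controlled whenever each null $p$-value is positively dependent, in a weak sense, on the non-null ones. The nulls may depend arbitrarily on one another, the levels need not be monotone, and delayed bandit feedback suffices. This covers positive regression dependence and online conformal $p$-values. In regular two-group models, one such procedure attains oracle power without knowing the model or the horizon. If non-null $p$-values fall below $u$ with probability at least of order $u^\kappa$, $1/2\le\kappa<1$, a version with full feedback and a known horizon $T$ loses at most $T^{2-1/\kappa}$ true discoveries, up to logarithmic factors. We show that this exponent is optimal for $\kappa>1/2$.
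\end{abstract}

\section{Introduction}

Screening applicants, certifying model outputs and raising alarms all call for decisions that are made one at a time and cannot be revised. In online multiple testing \citep{fs}, the hypothesis arriving at time $t$ has a $p$-value $p_t$ and a state $\theta_t$, with $\theta_t=0$ for a null and $\theta_t=1$ for a non-null. A level $\alpha_t\in[0,1]$ is chosen from the past, and the decision is $\delta_t=\I\{p_t\le\alpha_t\}$. Write $R(t)=\sum_{j\le t}\delta_j$, $V(t)=\sum_{j\le t}\delta_j(1-\theta_j)$, and
\[
\FDP(t)=\frac{V(t)}{1\vee R(t)},\qquad \FDR(t)=\E[\FDP(t)],\qquad \mFDR(t)=\frac{\E[V(t)]}{\E[1\vee R(t)]}.
\]
The aim is to keep these rates below a target $\alpha\in(0,1)$ at every $t$.

\citet{lu} studied this problem when states are revealed after a delay $d\ge0$, either for all tests (full feedback) or only for rejections (bandit feedback). They use the revealed states to gain power, but their FDR theorem keeps the independence assumption of the theory without feedback. Three common situations violate it.
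\begin{itemize}
\item \textbf{Shared controls.} Comparisons with one control group are positively correlated, however far apart in time they are made.
\item \textbf{Conformal selection.} Null and non-null scores are ranked against overlapping calibration sets.
\item \textbf{Clustered false alarms.} One fault in a monitoring system can make many null $p$-values small together.
\end{itemize}
This leads to our question: \emph{can feedback remove the need for independence, while preserving both the nominal FDR level and full asymptotic power?} We show that it can under a weak form of positive dependence, and we determine the cost.

\subsection{Our contributions}
\begin{itemize}
\item \textbf{Error control under weaker hypotheses.} We introduce \emph{reserve investing with feedback} (RIF). Theorem~\ref{thm:main} gives both conclusions of \citet[Theorem~1]{lu} in all four of their feedback regimes. For the mFDR, marginal validity replaces conditional super-uniformity. For the FDR, positive dependence between nulls and non-nulls replaces independence, and monotonicity is dropped. GAIF itself can fail under these hypotheses (Example~\ref{ex}).
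\item \textbf{Oracle power and the optimal exponent.} In regular two-group models with a monotone likelihood ratio, RIF with delayed bandit feedback is asymptotically at least as powerful as every GAIF rule with full feedback. Theorems~\ref{thm:up} and~\ref{thm:low} identify $T^{2-1/\kappa}$ as the worst-case price of our guarantee. Under conditional super-uniformity alone, the price of control at all times is linear.
\item \textbf{FDR control in online conformal testing.} Conformal $p$-values with fixed or growing calibration sets satisfy our condition. This gives finite-sample FDR control for any delay.
\end{itemize}

\subsection{Related works}

\paragraph{Online multiple testing under dependence.}
The FDR proofs for LORD++ and SAFFRON \citep{jm,r17,r18} use independence and monotonicity. \citet{fisher} allows a conditional form of positive dependence but retains conditional super-uniformity; see also \citet{score}. Under positive regression dependence on a subset (PRDS; \citealp{by}), \citet{zrnic} proved FDR control for LOND. Arbitrary dependence is handled by e-LOND \citep{xr} and its improvements \citep{xfr}. With a non-increasing spending sequence, the levels of LOND and e-LOND tend to zero. We know of no earlier online rule, with or without feedback, that controls the FDR at the nominal level under PRDS and attains oracle power. Our condition complements that of \citet{su}, who restricts only the dependence among the nulls.

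\paragraph{Testing with feedback.}
Steering a threshold by realized errors is the idea of adaptive conformal inference \citep{gc}, and our cap is a saturating error integrator in the sense of \citet{pid}. Closest to this paper, after \citet{lu}, is OnlineSCI \citep{hum}. It bounds the FDP of any stream by $\alpha$ plus a positive remainder and converges to an oracle rule in regular models, although it may freeze. \citet{mart} control a long-run average of moving-window FDPs. The pathwise bound behind Theorem~\ref{thm:main}(a) is of this kind. The new step is part~(b), where the remainder is paid for by a reserve that can shrink to zero. Bounding an FDP by a multiple of an $e$-value is the device of the $e$-closure principle \citep{xfr}, and our $e$-value is built from calibrators \citep{vw}.

\paragraph{Regret and conformal inference.}
\citet{ao} treat online control with known local false discovery rates as resource allocation, and use budget buffers to obtain small regret. \citet{bates} proved that conformal $p$-values with a fixed calibration set are PRDS. Proposition~\ref{prop:conf} is an analogue for growing sets.

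\subsection{Organization of the paper}
Section~\ref{sec:rif} defines RIF and states its error guarantees. Section~\ref{sec:power} treats power and optimality, Section~\ref{sec:conf} treats conformal selection, and Section~\ref{sec:end} lists the remaining questions. All proofs are in Appendix~\ref{app}.

\section{Reserve Investing with Feedback (RIF)}\label{sec:rif}

Put $L=d+1$. We assume only that the states of rejections made up to time $t-L$ are known at time $t$. In this section the states are fixed; random states are handled by conditioning on them. The null and non-null index sets are $\mathcal H_0$ and $\mathcal H_1$, and $[t]=\{1,\dots,t\}$.

\subsection{Recap: GAIF}

Let $\mathcal I_t$ index the states known at time $t$. A GAIF procedure maintains
\[
\sum_{j\in\mathcal I_t}(1-\theta_j)\alpha_j+\sum_{j\in[t]\setminus\mathcal I_t}\alpha_j\le\alpha\,(1\vee R(t)).
\]
Theorem~1 of \citet{lu} has two parts. (a) If null $p$-values are super-uniform given past decisions and feedback, then $\mFDR(t)\le\alpha$. (b) If they are also independent of each other and of the non-nulls, and the levels are non-decreasing in past decisions and revealed states, then $\FDR(t)\le\alpha$. This budget does not extend to positive dependence.

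\begin{example}\label{ex}
Let $\alpha\le1/2$. With full and instant feedback, take $\alpha_1=\alpha$ and
\[
\alpha_t=\alpha\,\delta_{t-1}\I\{R(t-1)\ge2\}+\theta_{t-1}\alpha_{t-1}.
\]
This is the monotone GAIF rule LF of \citet{lu} with spending sequence $(1,0,0,\dots)$. Let the first two hypotheses be non-null with $p_1=p_2=0$, and let all others be null with a common uniform $p$-value $U$. These $p$-values are PRDS, and $\alpha_3=2\alpha$. Every null is rejected if $U\le\alpha$, and exactly one is rejected if $\alpha<U\le2\alpha$. Hence $\FDR(T)\to4\alpha/3$.
\end{example}

\subsection{Investing with a reserve}

Fix an initial reserve $\rho\in(0,\alpha/2]$ and set
\[
\eta=\frac{\rho}{4L},\qquad \ell_t=1+\log t,\qquad \gamma_t=\frac1{2t\ell_t^2},\qquad f_t=\eta t\gamma_t .
\]
Both $\gamma_t$ and $f_t$ decrease, and $\sum_t\gamma_t\le1$.

We first measure how strong and how widespread the signals in a set $\mathcal S\subseteq[s]$ are. For an interval $I$ of integers, let $q_{\mathcal S}(I)=\min(\{1\}\cup\{p_j:j\in I\cap\mathcal S\})$. The \emph{signal index} is
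\begin{equation}\label{eq:Phi}
\Phi_s(\mathcal S)=\min_{k\ge0}\ \min_{0=t_0<t_1<\dots<t_{k+1}=s+1}\ \sum_{i=0}^k q_{\mathcal S}\big((t_i,t_{i+1})\big)^{-1/2}.
\end{equation}
The intervals are open and may be empty, and the minimum is a shortest-path computation. The index is non-decreasing in $\mathcal S$ and non-increasing in each $p_j$. Cutting at all points of $\mathcal S$ shows that $\Phi_s(\mathcal S)\le|\mathcal S|+1$.

Let $\mathcal S_s=\{j\le s:\delta_j\theta_j=1\}$ be the true discoveries. The \emph{reserve}, the \emph{wealth} and the \emph{cap} are
\begin{gather}
r_t=\rho\wedge\min_{s\le t}\frac{704L^3s\,\ell_s^5}{\alpha\,\Phi_s(\mathcal S_s)^2},\label{eq:r}\\
W_t=(\alpha-r_t)R(t)-V(t),\qquad \bar\alpha_t=\eta\gamma_t\exp(W_{t-L}/L-1),\label{eq:W}
\end{gather}
with $r_t=\rho$ and $W_t=0$ for $t\le0$. The cap $\bar\alpha_t$ can be computed at time $t$.

\begin{definition}[RIF]
A procedure is an RIF procedure if $\ \bar\alpha_t\wedge f_t\le\alpha_t\le\bar\alpha_t$ for all $t$.
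\end{definition}

Any proposed levels $b_t$, including those of GAIF, yield an RIF procedure through
\begin{equation}\label{eq:clip}
\alpha_t=\min\{\bar\alpha_t,\ 1,\ b_t\vee f_t\}.
\end{equation}
The cap is inactive once the wealth exceeds a quantity of order $L\log t$.

The design can be read as follows. The wealth may become negative, so testing never stops, but a large debt requires a very small null $p$-value. A debt raises the FDP by its size divided by $R(t)$. A large signal index forces $R(t)$ to be large, unless the null $p$-values are unusually small. Under positive dependence, small null $p$-values do not tend to come with weak signals. The reserve can therefore be released as the index grows.

\subsection{Theoretical guarantee under dependence}

\begin{assumption}[Marginal validity]\label{a:marg}
$\Pr(p_j\le u)\le u$ for all $j\in\mathcal H_0$ and $u\in[0,1]$.
\end{assumption}

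\begin{assumption}[Positive dependence on the non-nulls]\label{a:pd}
For all $t$, all $j\in\mathcal H_0\cap[t]$, all $u\in[0,1]$, and every bounded, non-negative, coordinate-wise non-decreasing function $g$ of $(p_i)_{i\in\mathcal H_1\cap[t]}$,
\[
\E[\I\{p_j\le u\}\,g]\le u\,\E[g].
\]
\end{assumption}

Taking $g=1$ gives Assumption~\ref{a:marg}. Assumption~\ref{a:pd} involves one null $p$-value at a time.

\begin{proposition}\label{prop:ex}
Under Assumption~\ref{a:marg}, each of the following implies Assumption~\ref{a:pd}:
\begin{itemize}
\item[(i)] each null $p$-value is super-uniform given the non-null ones, for instance independent of them;
\item[(ii)] the $p$-values are PRDS on the nulls, or are associated;
\item[(iii)] they are upper-tail $p$-values of jointly Gaussian statistics, and every correlation between a null and a non-null statistic is non-negative.
\end{itemize}
\end{proposition}

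Case (i) contains the hypothesis of \citet[Theorem~1(b)]{lu}. Case (iii) contains their locally dependent Scenario~III, for which their theory gives only mFDR control.

\begin{theorem}[Online mFDR and FDR control for RIF]\label{thm:main}
Consider any RIF procedure, monotone or not.
\begin{itemize}
\item[(a)] Under Assumption~\ref{a:marg}, $\mFDR(t)\le\alpha$ at every fixed or finite random time $t$. Moreover $\Pr\{\sup_t\FDP(t)>\alpha\}\le\eta$.
\item[(b)] Under Assumption~\ref{a:pd}, $\FDR(t)\le\alpha$ for all $t\in\mathbb N$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{pf:main}. It uses only that $\I\{p_t\le\bar\alpha_t\wedge f_t\}\le\delta_t\le\I\{p_t\le\bar\alpha_t\}$. Between these bounds, the decision may rest on covariates or on a freely retrained model.

\begin{remark}\label{rem:count}
The constant in \eqref{eq:r} is large, so that formula lowers the reserve only on very long streams. Let $N_t(x)$ count the true discoveries $j\le t$ with $p_j\le\eta\gamma_j/(ex)$. Theorem~\ref{thm:main}(b) remains true if $r_t$ is replaced by its minimum with
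\[
\rho\,\sup_{x\ge1}\ x^{-1/2}\min\Big\{1,\frac{L\log x}{1+N_t(x)}\Big\},
\]
which responds directly to the number of strong discoveries.
\end{remark}

\section{Power and Optimality of RIF}\label{sec:power}

\subsection{Regret in the two-group model}

Suppose that $(\theta_t,p_t)$ are i.i.d., and put
\[
A(u)=\Pr(\theta_t=0,\,p_t\le u),\qquad B(u)=\Pr(\theta_t=1,\,p_t\le u),\qquad \Delta=\alpha B-(1-\alpha)A.
\]
The null law is unknown and may be conservative.

\begin{assumption}[Regular two-group model]\label{a:reg}
The functions $A$ and $B$ are continuous. For some $\kappa\in[1/2,1)$ and $c_0,C_0>0$, we have $A(u)\le C_0u$ and $B(u)\ge c_0u^\kappa$ on $[0,1]$. For some $\tau\in(0,1)$, we have $\Delta>0$ on $(0,\tau)$ and $\Delta<0$ on $(\tau,1]$. Near $\tau$, $A$ and $B$ are twice continuously differentiable, and $\Delta'(\tau)<0$.
\end{assumption}

Signals with a smaller tail exponent are covered by $\kappa=1/2$, as are the alternatives in Scenarios I and II of \citet{lu}. The oracle threshold $\tau$ is the largest constant level whose long-run FDP is at most $\alpha$. We define the regret by
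\[
\Reg(T)=T\,B(\tau)-\E[R(T)-V(T)].
\]
Let $\lambda=-B'(\tau)/\Delta'(\tau)\ge0$ and $h=B+\lambda\Delta$, so that $h'(\tau)=0$. Conditioning on the past in each round gives, for every procedure,
\begin{equation}\label{eq:id}
\Reg(T)=\sum_{t\le T}\E[h(\tau)-h(\alpha_t)]+\lambda\,\E[\alpha R(T)-V(T)].
\end{equation}
If $B$ is a concave function of $A$, as under a decreasing likelihood ratio, then $\tau$ maximizes $h$. Every procedure with $\mFDR(T)\le\alpha$ then has $\Reg(T)\ge-\lambda\alpha$. So with valid $p$-values, no GAIF or Adaptive GAIF rule beats the oracle by more than a constant.

We study two choices of $b_t$ in \eqref{eq:clip}.
\begin{itemize}
\item \textbf{RIF-B} uses bandit feedback and no horizon: $b_t=\min\{1,(W_{t-L})_+/\sqrt t\}$.
\item \textbf{RIF-F} uses full feedback and is tuned to a horizon $T$. Let $\widehat\Delta_t$ be the empirical version of $\Delta$ from the first $t-L$ rounds. Put $\hat\tau_t=\sup\{u\in[0,1]:\widehat\Delta_t(u)\ge0\}$, with $\hat\tau_t=0$ for $t\le L$. With $K=\ell_T^3$ and $m_t=K+(T-t)_+/K$, set $b_t=\hat\tau_t+g_t(W_{t-L})$, where
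\begin{equation}\label{eq:g}
g_t(w)=\max\Big\{-1,\min\Big\{1,\frac w{m_t}-\frac Kw\Big\}\Big\}\ \text{ for } w>0,\qquad g_t(w)=-1\ \text{ for } w\le0.
\end{equation}
\end{itemize}
The term $w/m_t$ spends the wealth over the remaining rounds, and the term $K/w$ keeps it away from the range where the cap binds. Theorem~\ref{thm:main} applies to both procedures at all times.

\begin{theorem}[Regret of RIF]\label{thm:up}
Under Assumption~\ref{a:reg} there is a constant $C$, depending only on the model, $\alpha$, $\rho$ and $d$, such that for all $T$:
\begin{itemize}
\item[(a)] RIF-B satisfies $\Reg(T)\le C\ell_T^{12}\,T^{\max\{1/2,\,2-1/\kappa\}}=o(T)$;
\item[(b)] RIF-F satisfies $\Reg(T)\le C\ell_T^{12}\,T^{2-1/\kappa}$.
\end{itemize}
\end{theorem}

\subsection{Optimality analysis}

The next result applies to all procedures whose levels are functions of past $p$-values and states. They may use full and instant feedback, and they may know the model.

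\begin{theorem}[Lower bounds]\label{thm:low}
For each $\alpha\in(0,1)$ and $\kappa\in(1/2,1)$ there are constants $c,C>0$ and a model satisfying Assumptions~\ref{a:marg} and~\ref{a:reg} in which the following hold.
\begin{itemize}
\item[(a)] Fix $T$. If a procedure has $\mFDR(T)\le\alpha$ and $\FDR(T)\le\alpha$ whenever Assumption~\ref{a:pd} holds, then $\Reg(T)\ge cT^{2-1/\kappa}-C$.
\item[(b)] If a procedure has both guarantees at every $T$ whenever the null $p$-values are super-uniform given the states and the past, then $\liminf_T\Reg(T)/T>0$.
\end{itemize}
\end{theorem}

Thus RIF-F has the optimal exponent for every $\kappa>1/2$, and its regret is polylogarithmic at $\kappa=1/2$. RIF-B has the optimal exponent for $\kappa\ge2/3$, despite having less information. By part (b), Assumption~\ref{a:pd} cannot be dropped from Theorem~\ref{thm:main}(b), nor replaced by conditional super-uniformity.

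\section{Applications of RIF to Online Conformal Selection}\label{sec:conf}

Let $X_i$ be the score of observation $i$ under a pre-trained model, where indices $i\le0$ refer to historical data. Let $\mathcal C_1\subseteq\mathcal C_2\subseteq\cdots$ be finite calibration sets determined by the states, with $\mathcal C_t\subseteq\{i<t:\theta_i=0\}$. With independent uniform variables $\xi_t$, define
\begin{equation}\label{eq:conf}
p_t=\frac{\sum_{i\in\mathcal C_t}\I\{X_i<X_t\}+\xi_t\big(1+\sum_{i\in\mathcal C_t}\I\{X_i=X_t\}\big)}{1+|\mathcal C_t|}.
\end{equation}
Under full feedback, $\mathcal C_t$ may consist of all nulls up to time $t-L$. Under bandit feedback it may be held fixed.

\begin{proposition}\label{prop:conf}
Suppose the null scores are exchangeable given the states and the non-null scores. Then the $p$-values \eqref{eq:conf} satisfy Assumption~\ref{a:pd}.
\end{proposition}

\begin{corollary}[Finite-sample FDR control for online conformal testing]
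In this setting, every RIF procedure has $\FDR(t)\le\alpha$ and $\mFDR(t)\le\alpha$ for all $t$.
\end{corollary}

The corresponding result of \citet[Theorem~4]{lu} concerns the mFDR, for rules in which true discoveries earn no rejection reward. Their extension to delayed feedback runs $d+1$ sub-streams at level $\alpha/(d+1)$. RIF rewards true discoveries and uses a single stream.

\section{Concluding Remarks}\label{sec:end}

Feedback makes exact FDR control compatible with oracle power well beyond independence. The only restriction we need concerns how each null $p$-value moves with the non-null ones.

Our results have limits. They concern RIF, and do not decide whether the unmodified LF and SF rules are valid for conformal $p$-values. The regret bounds assume an i.i.d.\ stream with a polynomial signal tail, so they do not cover the $p$-values \eqref{eq:conf}. For $\kappa<2/3$ we have not determined the best exponent under bandit feedback or with an unknown horizon. Finally, the constants are not optimized and we report no experiments, so we make no claim that RIF outperforms GAIF on short streams.

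\appendix
\section{Technical Details}\label{app}

\subsection{Auxiliary lemmas}

Null $p$-values are almost surely positive. Define
\[
M_t=1\vee\max_{j\in\mathcal H_0\cap[t]}\frac{\eta\gamma_j}{p_j},\qquad M=\sup_tM_t,\qquad H_s=\sum_{j\in\mathcal H_0\cap[s]}\frac{\eta\gamma_j}{p_j},\qquad \Phi_s^*=\Phi_s(\mathcal H_1\cap[s]).
\]
The two lemmas below hold path by path. About the reserve, they use only that it is non-increasing with values in $[0,\alpha/2]$.

\begin{lemma}\label{lem:W}
The increment $W_t-W_{t-1}$ is at least $0$ if $\delta_t=0$, at least $\alpha/2$ at a true discovery, and at least $-1$ at a false discovery. At a false discovery $j$ we have $e^{-W_j/L}\le\eta\gamma_j/p_j$. For all $t$,
\[
W_t\ge-L\log M_t,\qquad \alpha_t\ge\eta\gamma_t/(eM_t).
\]
\end{lemma}

\begin{proof}
The first claim follows from
\[
W_t-W_{t-1}=(r_{t-1}-r_t)R(t-1)+\delta_t(\alpha-r_t-1+\theta_t).
\]
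It gives $W_{j-L}\le W_j+L$. At a false discovery we therefore have $p_j\le\bar\alpha_j\le\eta\gamma_je^{W_j/L}$. The wealth starts at zero and falls only at false discoveries, so $W_t\ge-L\log M_t$. The last bound follows from \eqref{eq:W} and $f_t\ge\eta\gamma_t$.
\end{proof}

\begin{lemma}[Signals force discoveries]\label{lem:R}
For every $s\ge1$,
\[
\frac1{R(s)+1}\le\frac{11L^2(1+H_s)}{\alpha\eta\gamma_s(\Phi_s^*)^2}.
\]
\end{lemma}

\begin{proof}
Let $R=R(s)$, let $t_1<\dots<t_R$ be the rejection times up to $s$, and put $t_0=0$ and $t_{R+1}=s+1$. Set $y_k=e^{-W_{t_k}/L}$ for $0\le k\le R$, so that $y_0=1$. By Lemma~\ref{lem:W}, $y_k\le e^{-\alpha/(2L)}y_{k-1}$ if $t_k$ is a true discovery, and $y_k\le\eta\gamma_{t_k}/p_{t_k}$ otherwise. Summing a geometric series over each run of true discoveries gives
\begin{equation}\label{eq:y}
\sum_{k=0}^Ry_k\le\frac{1+H_s}{1-e^{-\alpha/(2L)}}\le\frac{3L}\alpha(1+H_s).
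\end{equation}

Take $t\in(t_i,t_{i+1})$. There is no rejection at $t$, so $1/p_t\le1/f_s+1/\bar\alpha_t$. At most $L-1$ rejections occur in $(t-L,t)$, so $W_{t-L}\ge W_{t_k}$ for some $k$ with $(i-L+1)_+\le k\le i$. Hence $q_i=q_{\mathcal H_1\cap[s]}((t_i,t_{i+1}))$ satisfies
\[
\frac1{q_i}\le\frac1{f_s}+\frac e{\eta\gamma_s}\sum_{k=(i-L+1)_+}^iy_k .
\]
This also holds if the interval contains no non-null, because $f_s\le1$. Each $y_k$ appears for at most $L$ values of $i$, and $(R+1)/f_s\le2/(\eta\gamma_s)$. By \eqref{eq:y},
\[
\sum_{i=0}^R\frac1{q_i}\le\frac{2+3eL^2(1+H_s)/\alpha}{\eta\gamma_s}\le\frac{11L^2(1+H_s)}{\alpha\eta\gamma_s}.
\]
Finally, \eqref{eq:Phi} and the Cauchy--Schwarz inequality give
\[
(\Phi_s^*)^2\le\Big(\sum_iq_i^{-1/2}\Big)^2\le(R+1)\sum_i\frac1{q_i}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ex}}

For (i), condition on the non-null $p$-values. In (ii), PRDS means that $\E[g\mid p_j=v]$ is non-decreasing in $v$, and association means that non-decreasing functions have non-negative covariance. Either gives $\E[\I\{p_j\le u\}g]\le\Pr(p_j\le u)\E[g]$. For (iii), regress the non-null statistics on the $j$th statistic. The slopes are non-negative and the residuals are independent of that statistic, so $\E[g\mid p_j=v]$ is again non-decreasing. \qed

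\subsection{Proof of Theorem~\ref{thm:main} and Remark~\ref{rem:count}}\label{pf:main}

\emph{Part (a).} A union bound gives $\Pr(M>x)\le\eta/x$ for $x\ge1$, and hence $\E[\log M]\le\eta$. By Lemma~\ref{lem:W},
\begin{equation}\label{eq:V}
V(t)\le(\alpha-r_t)R(t)+L\log M_t.
\end{equation}
On $\{M=1\}$ the FDP never exceeds $\alpha$, which proves the probability bound.

Suppose $R(t)\ge1$ and $s\le t$. Then $\Phi_s(\mathcal S_s)^2\le(R(s)+1)^2\le4sR(t)$, so \eqref{eq:r} gives $r_tR(t)\ge\rho$. It follows that
\[
V(t)\le\alpha(1\vee R(t))-\rho+L\log M .
\]
This also holds when $R(t)=0$, so it holds for all $t$ simultaneously. Take expectations and use $L\eta<\rho$.

\medskip\noindent
\emph{Part (b).} Fix $t$. Define
\[
\varepsilon_s=\frac{704L^3s\ell_s^5}{\alpha(\Phi_s^*)^2},\qquad r_t^*=\rho\wedge\min_{s\le t}\varepsilon_s .
\]
Then $r_t^*\le r_t$. Moreover $r_t^*$ is a bounded non-decreasing function of the non-null $p$-values alone. Next define
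\[
\psi_j(p)=\frac1{4\eta}\sqrt{\frac{\eta\gamma_j}p}\,\I\{p\le\eta\gamma_j\}+\frac{\gamma_j}{p\,(2+\log(1/p))^2},\qquad
\mathcal E=\sum_{j\in\mathcal H_0\cap[t]}\psi_j(p_j).
\]
Each of the two terms of $\psi_j$ is non-increasing on $(0,1]$ and has integral $\gamma_j/2$. Applying Assumption~\ref{a:pd} to the level sets of $\psi_j$ and summing over $j$ gives
\begin{equation}\label{eq:E}
\E[\mathcal E\,r_t^*]\le\E[r_t^*]\le\E[r_t].
\end{equation}
Let $D=\FDP(t)-\alpha+r_t$. We claim that
\begin{equation}\label{eq:claim}
D\le\mathcal E\,r_t^*\quad\text{on every path.}
\end{equation}
Together with \eqref{eq:E}, this gives $\FDR(t)=\alpha-\E[r_t]+\E[D]\le\alpha$.

To prove \eqref{eq:claim} we may assume $D>0$. Then $V(t)\ge1$, and \eqref{eq:V} gives $M_t>1$ and
\begin{equation}\label{eq:D}
D\le\min\Big\{1,\frac{L\log M_t}{R(t)}\Big\}.
\end{equation}
The first term of $\psi_j$ gives $4\eta\mathcal E\ge\sqrt{M_t}>1$. In particular $D\le\rho\mathcal E$. It remains to show that $D\le\varepsilon_s\mathcal E$ for each $s\le t$.

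Suppose first that $\mathcal E\ge s/(8\ell_s^4)$. Since $\Phi_s^*\le2s$, we have $\varepsilon_s\ge8\ell_s^4/s$. So $D\le1\le\varepsilon_s\mathcal E$.

Suppose instead that $\mathcal E<s/(8\ell_s^4)$. A null $j\le s$ with $p_j\le s^{-2}$ would contribute at least $\gamma_ss^2/(4\ell_s^2)=s/(8\ell_s^4)$ to $\mathcal E$, so there is none. Hence $\gamma_j/p_j\le4\ell_s^2\psi_j(p_j)$ for all nulls $j\le s$, and
\[
1+H_s\le4\eta\mathcal E+4\eta\ell_s^2\mathcal E\le8\eta\ell_s^2\mathcal E .
\]
Also $\sqrt{M_t}\le\mathcal E\le s$, so $\log M_t\le2\ell_s$. Using $R(s)+1\le2R(t)$ and Lemma~\ref{lem:R} in \eqref{eq:D},
\[
D\le\frac{4L\ell_s}{R(s)+1}\le\frac{352L^3\ell_s^3}{\alpha\gamma_s(\Phi_s^*)^2}\,\mathcal E=\varepsilon_s\mathcal E .
\]
This proves \eqref{eq:claim}.

\medskip\noindent
\emph{Remark~\ref{rem:count}.} The modified reserve is non-increasing, so both lemmas still hold. Let $N_t^*(x)\ge N_t(x)$ count all non-nulls $j\le t$ with $p_j\le\eta\gamma_j/(ex)$. Let $r_t'$ be the expression in the remark with $N_t^*$ in place of $N_t$. It is a non-decreasing function of the non-null $p$-values. If $D>0$, Lemma~\ref{lem:W} gives $R(t)\ge1+N_t^*(M_t)$. Then \eqref{eq:D} and $\rho\mathcal E\ge\sqrt{M_t}$ give $D\le\mathcal E r_t'$. The proof above now applies with $r_t^*\wedge r_t'$ in place of $r_t^*$. \qed

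\subsection{Proof of Theorem~\ref{thm:up}}

The constants $c,C,t_0$ may depend on the model, $\alpha$, $\rho$ and $d$, but not on $T$. We may assume that $T$ is large. Both procedures satisfy
\begin{equation}\label{eq:low}
W_{t-L}\le\ell_t^2\ \Longrightarrow\ \alpha_t\le f_t\qquad(t_0\le t\le T).
\end{equation}
For RIF-B this holds because $\ell_t^2/\sqrt t\le f_t$ for large $t$. For RIF-F it holds because $g_t(w)=-1$ for $w\le K/2$.

\medskip\noindent
\textbf{Step 1: the cap is rarely active.} We show that for $n\le T$,
\begin{equation}\label{eq:cap}
\Pr\{\bar\alpha_t<1\text{ for some }t\in[n/2,n]\}\le C\ell_n^8n^{1-1/\kappa}.
\end{equation}
We may take $n$ large. Since $A(u)/B(u)\to0$ as $u\to0$, there is $u_0>0$ such that, by Lemma~\ref{lem:W}, on $\{\alpha_t\le u_0\}$,
\[
\E[e^{-(W_t-W_{t-1})}\mid\text{past}]\le1+(e-1)A(\alpha_t)-(1-e^{-\alpha/2})B(\alpha_t)\le e^{-cB(\alpha_t)}.
\]
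Put $u_n=(\ell_n^3/n)^{1/\kappa}$. Markov's inequality gives, for fixed $s<n$ and $x\in\mathbb R$,
\begin{equation}\label{eq:drift}
\Pr\{\alpha_t\in[u_n,u_0]\text{ for all }t\in(s,n],\ W_n-W_s\le x\}\le e^{x-c(n-s)\ell_n^3/n}.
\end{equation}

Let $x_n=\eta\gamma_n/(eu_n)$, which lies in $[1,n]$ for large $n$. On $\{M\le x_n\}$, Lemma~\ref{lem:W} gives $\alpha_t\ge u_n$ and $W_t\ge-L\ell_n$ for all $t\le n$. Suppose also that $W_n<\ell_n^2/4$. Let $s$ be the last time in $[n/2,n]$ with $W_s\ge\ell_n^2/2$, and let $s=\lceil n/2\rceil$ if there is none. For $t\in(s,n]$ we have $W_{t-L}\le W_t+L\le\ell_t^2$, so $\alpha_t\le f_t\le u_0$ by \eqref{eq:low}. Moreover, either $W_n-W_s\le-\ell_n^2/4$, or $s=\lceil n/2\rceil$ and $W_n-W_s\le\ell_n^2$. A union bound over $s$ in \eqref{eq:drift} yields
\[
\Pr\{M\le x_n,\ W_n<\ell_n^2/4\}\le ne^{-\ell_n^2/4}+e^{\ell_n^2-c\ell_n^3}\le Cn^{-2}.
\]
For large $k$, $W_k\ge\ell_k^2/4$ implies $\bar\alpha_{k+L}\ge1$. Apply the last display at every $k\in[n/2-L,n-L]$. For these $k$ we have $x_k\ge c\,n^{1/\kappa-1}\ell_n^{-8}$. Since $\Pr(M>x)\le\sum_jA(\eta\gamma_j/x)\le C/x$ for $x\ge1$, we obtain \eqref{eq:cap}.

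\medskip\noindent
\textbf{Step 2: the reserve is small.} Let $v_k=(C\ell_n/k)^{1/\kappa}$ with $C$ large. If $v_k\le1$, a given interval of $k$ rounds contains no non-null $p$-value at most $v_k$ with probability at most $e^{-kB(v_k)}\le n^{-3}$. So with probability at least $1-1/n$, this happens for no interval in $(n/2,n]$.

Work on this event and outside the event in \eqref{eq:cap}. Then every non-null in $(n/2,n]$ with $p$-value at most $f_n$ belongs to $\mathcal S_n$. An interval $I\subseteq(n/2,n]$ of length $k\ge1$ has $q_{\mathcal S_n}(I)\le v_k$ if $v_k\le f_n$, and $q_{\mathcal S_n}(I)\le1\le v_k/f_n$ otherwise. In both cases, and also for $k=0$,
\[
q_{\mathcal S_n}(I)\le C\ell_n^4(k+1)^{-1/\kappa}.
\]
For any cuts in \eqref{eq:Phi}, the pieces meet $(n/2,n]$ in intervals of lengths $k_i$ with $\sum_i(k_i+1)\ge n/2$. The map $x\mapsto x^{1/(2\kappa)}$ is subadditive, so $\Phi_n(\mathcal S_n)\ge c\,\ell_n^{-2}n^{1/(2\kappa)}$. Hence $\E[r_n]\le C\ell_n^9n^{1-1/\kappa}$, and
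\begin{equation}\label{eq:sum}
\sum_{t\le T}\big(\E[r_t]+\Pr\{\bar\alpha_t<1\}\big)\le C\ell_T^{10}T^{2-1/\kappa}.
\end{equation}

\medskip\noindent
\textbf{Step 3: a potential function.} In both procedures we can write $b_t=\tau+\chi_t+g_t(W_{t-L})$ with $|g_t|\le1$. For RIF-F, take $\chi_t=\hat\tau_t-\tau$ and $g_t$ as in \eqref{eq:g}. For RIF-B, take $\chi_t=0$, $m_t=\sqrt t$ and $g_t(w)=\min\{1,w_+/m_t\}-\tau$. Let $K=\ell_T^3$ in both cases. Put $P_t(w)=\int_0^wg_t$ and $P_0=P_1$. Then, for $t\le T$,
\begin{equation}\label{eq:G}
0\le g_t'\le\frac3{m_t}+\frac{g_t^2}K\ \text{ a.e.},\qquad P_t-P_{t-1}\le\frac{8g_t^2}K+\frac1{m_t},\qquad P_T(w)\ge cw_+-Cm_T .
\end{equation}
For RIF-B these are immediate, with $P_t\le P_{t-1}$. For RIF-F, wherever $|g_t(w)|<1$ we have
\[
\frac{w^2}{m_t^2}+\frac{K^2}{w^2}=g_t(w)^2+\frac{2K}{m_t},\qquad g_t'(w)=\frac1{m_t}+\frac K{w^2},
\]
which gives the first bound. Next, $0\le g_t(v)-g_{t-1}(v)\le v_+/(Km_t^2)$, and the difference vanishes for $v\ge4m_t$. Hence
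\[
P_t(w)-P_{t-1}(w)\le\frac{\min\{w_+/m_t,4\}^2}{2K}\le\frac{16g_t(w)^2+2K/m_t}{2K},
\]
which is the second bound. The third holds because $m_T=K$ and $g_T=1$ on $[2K,\infty)$.

Since $|g_t'|\le3/m_t+|g_t|$, Gronwall's inequality gives $|g_t(v)|\le C(|g_t(w)|+1/m_t)$ for $|v-w|\le L$. Inserting this in the first bound of \eqref{eq:G}, and using $g_t'\le4$ elsewhere, we get for all $v,w$
\begin{equation}\label{eq:lip}
|g_t(v)-g_t(w)|\le C\Big(\frac1{m_t}+\frac{g_t(w)^2}K\Big)+4(|v-w|-L)_+ .
\end{equation}

Decompose $W_t-W_{t-1}=\zeta_t+J_t$, where
\[
\zeta_t=\delta_t(\alpha-1+\theta_t),\qquad J_t=(r_{t-1}-r_t)R(t-1)-r_t\delta_t .
\]
Then $|\zeta_t|\le1$ and $\E[\zeta_t\mid\text{past}]=\Delta(\alpha_t)$. Since $\sum_{t\le T}J_t=-r_TR(T)\le0$ and $J_t\ge-r_t$, we have $\sum_{t\le T}|J_t|\le2\sum_{t\le T}r_t$.

Write $G_t=g_t(W_{t-L})$ and $\bar J_t=\sum_{t-L<s\le t}|J_s|$. Every point between $W_{t-1}$ and $W_{t-1}+\zeta_t$ is within $L+\bar J_t$ of $W_{t-L}$. Apply the second bound of \eqref{eq:G} at $W_{t-1}$, then \eqref{eq:lip}, and use that $P_t$ is $1$-Lipschitz. This gives
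\begin{equation}\label{eq:step}
P_t(W_t)-P_{t-1}(W_{t-1})\le G_t\zeta_t+C\Big(\frac1{m_t}+\frac{G_t^2}K+\bar J_t\Big).
\end{equation}

\medskip\noindent
\textbf{Step 4: summation.} By Assumption~\ref{a:reg}, for $u\in[f_T,1]$ the sign of $\Delta(u)$ is that of $\tau-u$, and
\[
c\,\ell_T^{-2}|u-\tau|\le|\Delta(u)|\le C|u-\tau| .
\]
Suppose that $\bar\alpha_t\ge1$ and $t\ge t_0$, so that $f_t\le\tau/2$. If $|\chi_t|\le|G_t|/2$, then $\alpha_t-\tau$ has the sign of $G_t$ and $|\alpha_t-\tau|\ge c|G_t|$. Otherwise, $|G_t|$ and $|\alpha_t-\tau|$ are both at most $3|\chi_t|$. In either case
\[
G_t\Delta(\alpha_t)\le-c\,\ell_T^{-2}G_t^2+C\chi_t^2,\qquad(\alpha_t-\tau)^2\le2G_t^2+2\chi_t^2 .
\]
In the remaining rounds all these quantities are bounded. Take expectations in \eqref{eq:step} and sum over $t\le T$. For large $T$ the term $CG_t^2/K$ is absorbed, and the third bound of \eqref{eq:G} gives
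\[
\ell_T^{-2}\sum_{t\le T}\E[G_t^2]+\E[(W_T)_+]\le C\,\Xi,
\]
where
\[
\Xi=m_T+\sum_{t\le T}\Big(\frac1{m_t}+\E[\chi_t^2]+\E[r_t]+\Pr\{\bar\alpha_t<1\}\Big).
\]
Now $h(\tau)-h(u)\le C(u-\tau)^2$ on $[0,1]$, and $\alpha R(T)-V(T)\le W_T+\sum_{t\le T}r_t$. So \eqref{eq:id} gives $\Reg(T)\le C\ell_T^2\,\Xi$.

For RIF-B, $m_T+\sum_t1/m_t\le3\sqrt T$. For RIF-F this quantity is at most $C\ell_T^4$. Also $|\chi_t|\le C\|\widehat\Delta_t-\Delta\|_\infty$, because $\Delta'(\tau)<0$ and $\Delta<0$ on $(\tau,1]$. The Dvoretzky--Kiefer--Wolfowitz inequality bounds the mean squared uniform error of an empirical distribution function from $n$ samples by $C/n$. Hence $\sum_t\E[\chi_t^2]\le C\ell_T$. Combining these bounds with \eqref{eq:sum} proves both parts. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

Let $\epsilon=(1-\alpha)/4$, $\pi_1=\epsilon^2/4$ and $\pi_0=1-\pi_1>\alpha$. In the model, a hypothesis is null with probability $\pi_0$, and the null and non-null distribution functions are
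\[
F_0(u)=(u+u^2)/2,\qquad F_1(u)=u^\kappa .
\]
The function $\Delta$ is strictly concave, vanishes at $0$, is positive near $0$ and is negative at $1$. So Assumptions~\ref{a:marg} and~\ref{a:reg} hold. Probabilities refer to this model unless stated otherwise.

\medskip\noindent
\textbf{Step 1: small regret uses up the level.} Put $Z=\alpha R(T)-V(T)$ and
\[
y=\frac1T\Big(1+|\E Z|+\sum_{t\le T}\E(\alpha_t-\tau)^2\Big).
\]
The function $h$ is strongly concave, and mFDR control gives $\E Z\ge-\alpha$. By \eqref{eq:id},
\begin{equation}\label{eq:regy}
\Reg(T)\ge cTy-C .
\end{equation}
Let $F=A+B$ and $\Lambda=|V(T)/T-A(\tau)|+|R(T)/T-F(\tau)|$. Both $|A(u)-A(\tau)|$ and $|F(u)-F(\tau)|$ are at most $C|u-\tau|$. Splitting $V$ and $R$ into martingales and compensators therefore gives $\E\Lambda^2\le Cy$. Since $A(\tau)=\alpha F(\tau)$, we have $|Z|/T\le\Lambda$ and
\[
\Big|\FDP(T)-\alpha+\frac Z{TF(\tau)}\Big|\le C\Lambda^2 .
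\]
When $R(T)\ge TF(\tau)/2$, this follows from $\FDP(T)-\alpha=-Z/R(T)$. Otherwise $\Lambda\ge F(\tau)/2$ and the left side is bounded. Consequently
\begin{equation}\label{eq:mom}
\FDR(T)\ge\alpha-Cy,\qquad\E(\FDP(T)-\alpha)^2\le Cy,\qquad\Pr\{R(T)=0\}\le Cy .
\end{equation}

\medskip\noindent
\textbf{Step 2: uninformative $p$-values prevent repair.} Suppose that the first rejection is false, and that from then on null and non-null $p$-values have the same law. The states of later rejections are then i.i.d.\ Bernoulli$(\pi_1)$. Their running mean is a reverse martingale, so by Doob's $L^2$ inequality its supremum has expectation at most $2\sqrt{\pi_1}=\epsilon$. The conditional expectation of the FDP at any later time is therefore at least $1-\epsilon$.

\medskip\noindent
\textbf{Step 3: a trigger.} Let $\beta=c_1T^{1-1/\kappa}$ for a small constant $c_1$, and let $\sigma$ be the time of the first rejection. Define the predictable quantities
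\[
a_t=A(\alpha_t)\I\{t\le\sigma\wedge T\},\qquad\tilde a_t=\min\Big\{a_t,\Big(\beta-\sum_{s<t}a_s\Big)_+\Big\}.
\]
Say that the trigger fires at $t$ if $\theta_t=0$ and $A(p_t)<\tilde a_t$. In that case $t=\sigma\le T$ and the first rejection is false. The trigger fires with probability
\[
\omega=\E\sum_t\tilde a_t=\E\Big[\beta\wedge\sum_ta_t\Big].
\]
Given all states and all non-null $p$-values, the null $p$-values are still i.i.d.\ from $F_0$. So the conditional probability that the trigger fires is at most $\beta/\pi_0$.

We have $F(u)\le u^\kappa\le CA(u)^\kappa$. By H\"older's inequality, for small $c_1$,
\[
\Pr\Big\{\sigma\le T,\ \sum_ta_t\le\beta\Big\}\le C\,\E\sum_{t\le T}a_t^\kappa\,\I\Big\{\sum_{s\le t}a_s\le\beta\Big\}\le CT^{1-\kappa}\beta^\kappa\le\frac14 .
\]
If $\Pr\{R(T)=0\}>1/2$, then $y\ge c$ by \eqref{eq:mom}, and (a) follows from \eqref{eq:regy}. We may therefore assume that $\Pr\{\sigma\le T\}\ge1/2$, which gives $\omega\ge\beta/4$.

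\medskip\noindent
\textbf{Step 4: proof of (a).} Let $v=(\epsilon/T)^{1/\kappa}$ and $F_*(u)=\min\{u^\kappa,uv^{\kappa-1}\}$. Define a law $Q$ that follows the model, except that null $p$-values are drawn from $F_*$ after the trigger fires.

Under $Q$, given the states and the non-null $p$-values, each null $p$-value has distribution function $(1-\nu)F_0+\nu F_*$ for some $\nu\le\beta/\pi_0$. For small $c_1$ we have $\nu\le v^{1-\kappa}/6$. If $u\le1/2$, then $\nu F_*(u)\le u/6$. If $u>1/2$, then $\nu(1-F_0(u))\le(1-u)/4$. In both cases
\[
\nu\,(F_*(u)-F_0(u))\le u(1-u)/2=u-F_0(u).
\]
So $Q$ satisfies Assumption~\ref{a:pd}, by Proposition~\ref{prop:ex}(i).

The laws $F_*$ and $F_1$ are within $v^\kappa=\epsilon/T$ in total variation. By Step~2, the expectation of $\FDP(T)$ under $Q$, given that the trigger fires, is at least $1-2\epsilon=\alpha+2\epsilon$. If the trigger does not fire, $Q$ agrees with the model. By \eqref{eq:mom} and the Cauchy--Schwarz inequality,
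\[
0\ge\FDR_Q(T)-\alpha\ge-Cy-C\sqrt{\omega y}+2\epsilon\omega .
\]
Hence $y\ge c\omega\ge cT^{1-1/\kappa}$, and \eqref{eq:regy} proves (a).

\medskip\noindent
\textbf{Step 5: proof of (b).} Suppose that $\liminf_T\Reg(T)/T\le0$. By \eqref{eq:regy} and \eqref{eq:mom}, $\FDP(T)\to\alpha$ in $L^2$ along a subsequence. Rejections then occur with positive probability. Since $A(u)>0$ for $u>0$, the first rejection is false with some probability $\omega_0>0$.

Modify the model so that, after a false first rejection, all $p$-values are drawn from $F_0$. Null $p$-values remain super-uniform given the states and the past. By Step~2, along the same subsequence the FDR of the modified stream has lower limit at least
\[
(1-\omega_0)\alpha+\omega_0(1-\epsilon)>\alpha .
\]
This contradicts the assumed guarantee. \qed

\subsection{Proof of Proposition~\ref{prop:conf}}

Fix a null $j$ and let $n=|\mathcal C_j|$. Condition on the states, on $(\xi_t)_{t\ne j}$, on the scores outside $\mathcal C_j\cup\{j\}$, and on the sorted scores $v_1\le\dots\le v_{n+1}$ inside this set. By exchangeability, these values are assigned to $\mathcal C_j\cup\{j\}$ by a uniform permutation. That permutation is described by the rank $k$ given to $j$ and the relative order within $\mathcal C_j$, which are independent. Condition also on the relative order, so that $k$ remains uniform on $[n+1]$.

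The member of $\mathcal C_j$ with relative rank $i$ has score $v_i$ if $k>i$ and $v_{i+1}$ otherwise. This score is non-increasing in $k$. Consider a non-null $t$.
\begin{itemize}
\item If $j\notin\mathcal C_t$, then $p_t$ is non-decreasing in $k$, because \eqref{eq:conf} is non-increasing in each calibration score.
\item If $j\in\mathcal C_t$, then $\mathcal C_j\cup\{j\}\subseteq\mathcal C_t$, and $p_t$ does not depend on $k$.
\end{itemize}
Thus any $g$ as in Assumption~\ref{a:pd} is non-decreasing in $k$. On the other hand,
\[
p_j=\frac{\#\{i:v_i<v_k\}+\xi_j\,\#\{i:v_i=v_k\}}{n+1}
\]
is uniform on $[0,1]$, and it is non-decreasing in $k$ for fixed $\xi_j$. So $\Pr(p_j\le u\mid k)$ is non-increasing in $k$ and has average $u$. Chebyshev's sum inequality gives $\E[\I\{p_j\le u\}g]\le u\E[g]$ under the conditioning, and hence without it. \qed

\begin{thebibliography}{99}\small
\bibitem[Angelopoulos et~al.(2023)]{pid} Angelopoulos, A., Cand\`es, E. and Tibshirani, R. (2023). Conformal PID control for time series prediction. \emph{NeurIPS}.
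\bibitem[Ao et~al.(2024)]{ao} Ao, R., Chen, H., Simchi-Levi, D. and Zhu, F. (2024). Online local false discovery rate control: a resource allocation approach. Preprint.
\bibitem[Bates et~al.(2023)]{bates} Bates, S., Cand\`es, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. \emph{Ann. Statist.} 51.
\bibitem[Benjamini and Yekutieli(2001)]{by} Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29.
\bibitem[Fisher(2024)]{fisher} Fisher, A. (2024). Online false discovery rate control for LORD and SAFFRON under positive, local dependence. arXiv:2110.08161.
\bibitem[Foster and Stine(2008)]{fs} Foster, D. and Stine, R. (2008). $\alpha$-investing: a procedure for sequential control of expected false discoveries. \emph{J. R. Stat. Soc. B} 70.
\bibitem[Gibbs and Cand\`es(2021)]{gc} Gibbs, I. and Cand\`es, E. (2021). Adaptive conformal inference under distribution shift. \emph{NeurIPS}.
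\bibitem[Humbert et~al.(2025)]{hum} Humbert, P., Gazin, U., Heller, R. and Roquain, E. (2025). Online selective conformal inference: adaptive scores, convergence rates and optimality. arXiv:2508.10336.
\bibitem[Javanmard and Montanari(2018)]{jm} Javanmard, A. and Montanari, A. (2018). Online rules for control of false discovery rate and false discovery exceedance. \emph{Ann. Statist.} 46.
\bibitem[Kuang et~al.(2026)]{score} Kuang, Q., Gang, B. and Xia, Y. (2026). SCORE: a unified framework for overshoot refund in online FDR control. arXiv:2601.20386.
\bibitem[Lu et~al.(2025)]{lu} Lu, L., Huo, Y., Ren, H., Wang, Z. and Zou, C. (2025). Feedback-enhanced online multiple testing with applications to conformal selection. arXiv:2509.03297.
\bibitem[Lu et~al.(2026)]{mart} Lu, L., Huo, Y., Ren, H., Wang, Z. and Zou, C. (2026). Moving-window FDP-guided adaptive online multiple testing. arXiv:2612.16292.
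\bibitem[Ramdas et~al.(2017)]{r17} Ramdas, A., Yang, F., Wainwright, M. and Jordan, M. (2017). Online control of the false discovery rate with decaying memory. \emph{NeurIPS}.
\bibitem[Ramdas et~al.(2018)]{r18} Ramdas, A., Zrnic, T., Wainwright, M. and Jordan, M. (2018). SAFFRON: an adaptive algorithm for online control of the false discovery rate. \emph{ICML}.
\bibitem[Su(2018)]{su} Su, W. (2018). The FDR-linking theorem. Preprint.
\bibitem[Vovk and Wang(2021)]{vw} Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. \emph{Ann. Statist.} 49.
\bibitem[Xu and Ramdas(2024)]{xr} Xu, Z. and Ramdas, A. (2024). Online multiple testing with e-values. \emph{AISTATS}.
\bibitem[Xu et~al.(2026)]{xfr} Xu, Z., Fischer, L. and Ramdas, A. (2026). Improving online FDR procedures via online analogs of e-closure and compound e-values. arXiv:2603.24792.
\bibitem[Zrnic et~al.(2021)]{zrnic} Zrnic, T., Ramdas, A. and Jordan, M. (2021). Asynchronous online testing of multiple hypotheses. \emph{J. Mach. Learn. Res.} 22.
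\end{thebibliography}
\end{document}
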